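# Multiplicative Regularization with Several Factors: A Dimension-Free Oracle Inequality for Random Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Many inverse problems combine several data sets and penalties, whose proper weights depend on unknown error levels. Multiplicative regularization avoids the weights by minimizing a product of misfits. However, the product has useless global minimizers, and it is not clear what exponents its factors should carry.

We replace the product by the upper envelope of suitably normalized products. Minimizing the envelope is equivalent to choosing the weights by restricted maximum likelihood.

Our main result concerns finite linear systems with $k$ blocks. The errors are independent and sub-Gaussian, with bounded densities and one unknown variance per block. A penalty counts as a block, so the penalized quantity is modeled as random. With probability $1-\epsilon$, the error of every global minimizer is at most $(2k)^{Ck}\epsilon^{-C}$ times the root mean square error of optimally weighted least squares, evaluated at the largest variances that the data cannot rule out. The constant $C$ does not depend on the matrices, their sizes, or the variances. Up to such a factor, not knowing the variances costs no more than losing one block.

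For Gaussian errors, we show that no reliable error estimate can be of smaller order and that a factor exponential in $k$ is unavoidable. We also determine exactly for which systems the optimal weights can be matched, up to a constant depending on the system, at all error levels.

# Chapter 1. Introduction

## 1.1 Linear inverse problems with several blocks

We wish to estimate $x^*\in\mathbb R^n$ from

$$b_j=A_jx^*+e_j,\qquad A_j\in\mathbb R^{m_j\times n},\quad j=1,\dots,k. \tag{1.1.1}$$

We call each of these systems a *block*. A block may be a data set or a penalty: the penalty $\|A_jx\|^2$ is the block with $b_j=0$ and $e_j=-A_jx^*$.

Suppose the errors are centered and uncorrelated, and the entries of $e_j$ have variance $s_j$. The best linear unbiased estimate then minimizes $\sum_j\|A_jx-b_j\|^2/s_j$. We call it the *oracle solution*, since it uses the unknown levels $s_j$. For $k=2$, $A_2=I$ and $b_2=0$, it is the Tikhonov solution with parameter $\alpha=s_1/s_2$. A *purely a posteriori* method uses only the matrices and the data.

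## 1.2 Multiplicative regularization

Multiplicative regularization [22] minimizes a product of misfit and penalty. Gorgin [9] analyzed the product $\|A_1x-b_1\|^2\|x\|^2$. Its global minimizer $x=0$ must be discarded. She proved that if $b_1\notin\operatorname{col}(A_1)$ is close enough to nonzero exact data, then there is a local minimizer near the minimum-norm solution. It is a Tikhonov solution with

$$\alpha=\|A_1x-b_1\|^2/\|x\|^2. \tag{1.2.1}$$

How close the data must be depends on the matrix. If $\operatorname{col}(A_1)=\mathbb R^{m_1}$, her construction gives $\alpha=0$. In her experiments, doubling the number of equations repaired this failure.

These findings suggest that redundant equations can take the place of known error levels. We ask how far this principle goes. Can a product $\prod_j\|A_jx-b_j\|^{2w_j}$ compete with the oracle, uniformly over all matrices and hence over all discretizations? Which exponents should be used? How much redundancy is needed?

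## 1.3 Outline

Chapter 2 reviews earlier work.

In Chapter 3 we define the envelope of the products and prove the main result, Theorem 10. It holds for independent sub-Gaussian errors with bounded densities, in data and penalty blocks alike (Assumption 1). It bounds the error in any prescribed seminorm $\|W\cdot\|$ by a multiple of the oracle error at enlarged levels $s^+$. The multiple depends only on $k$, the confidence level and the distribution bound $\kappa$.

Corollary 11 makes this explicit in two ways. First, the method always competes with an oracle that has lost its most valuable block. Second, it competes with the full oracle if every block contains just one direction that makes a fixed angle with the range of the optimally weighted system.

Chapter 4 gives three converse results for Gaussian errors. The last one characterizes the systems for which the full oracle can be matched at all levels. For one data set and the penalty $\|x\|^2$, the criterion is precisely Gorgin's condition $\operatorname{col}(A_1)\ne\mathbb R^{m_1}$.

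Chapter 5 lists what remains open.

# Chapter 2. Literature review

## 2.1 Multiplicative regularization and heuristic rules

Equation (1.2.1) is also Regińska's parameter choice rule [17]. Gockenbach and Gorgin [8] proved weak convergence for this rule in Hilbert space when a large enough part of the error lies outside the range. Bakushinskii's theorem [2] excludes convergence of purely a posteriori rules for worst-case errors. It does not exclude results for random errors, such as those of Jahn [13] for one data set with white noise.

For several data sets, eliminating the variances from the Gaussian likelihood gives the product with exponents $w_j=m_j$; see Aravkin and van Leeuwen [1]. Holler, Huber and Knoll [11] obtained rates with weights chosen from known noise levels. Ito, Jin and Takeuchi [12] studied a balancing rule for several penalties.

## 2.2 Variance components

The weights selected by our envelope are not new. They are the restricted maximum likelihood (REML) weights of Patterson and Thompson [16], known for one penalty as generalized maximum likelihood [23].

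Jiang [14] proved consistency and asymptotic normality of REML under identifiability and information conditions on a sequence of designs. Dicker and Erdogdu [6] gave finite-sample bounds for two variances, with constants depending on the spectrum of the design. Kariya and Kurata [15] compare estimated and optimal weights in models where each block has residual degrees of freedom of its own. For one unknown and scalar blocks, the role of the second smallest variance was identified by Chierichetti et al. [5]. This is the simplest case of the loss of one block.

We know of no earlier finite-sample bound, for REML or another rule, that holds for all designs with several unknown levels.

Our proof uses the covering method of Le Cam and Birgé [4] and Dudley's chaining. The step that removes the dimension is Lemma 5.

# Chapter 3. Multiplicative regularization with several factors

## 3.1 Notation and assumptions

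We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Inequalities between vectors hold entrywise.

Stack the blocks to obtain $b=Ax^*+e$ with $m=\sum_jm_j$ rows. Let $V=(V_1,\dots,V_k)$ be a matrix whose rows form a basis of $N(A^T)$. For $t\in[0,\infty)^k$, define

$$u=Vb=Ve,\qquad G_j=V_jV_j^T,\qquad D_t=\operatorname{diag}(t_jI_{m_j}),\qquad \Sigma(t)=VD_tV^T=\sum_jt_jG_j .$$

Let $\mathcal T=\{t\ge0:\Sigma(t)\succ0\}$. For $S\subset\{1,\dots,k\}$, let $\mathcal V_S=\sum_{j\in S}\operatorname{col}(V_j)$.

**Assumption 1.**

1. The matrix $A$ has rank $n$, $d=m-n\ge1$, and $G_j\ne0$ for every $j$.
2. We have $e=D_s^{1/2}z$ for some $s\in(0,\infty)^k$. The entries $z_i$ are independent, have mean $0$ and variance $1$, have densities bounded by $\kappa$, and satisfy $\mathbb E\exp(z_i^2/\kappa^2)\le2$.

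A block with $G_j=0$ would be fitted exactly by every weighted least-squares solution, so there would be nothing to choose for it. Gaussian errors are allowed, as are the uniform errors used in [9]. The vector $x^*$ may be fixed or may depend on $e$, since all estimation errors below are functions of $e$ alone.

The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

The residuals $r=b-Ax$ are exactly the solutions of $Vr=u$. For $t\in\mathcal T$, let $x_t$ minimize $\sum_j\|r_j\|^2/t_j$, where $0/0=0$ and $a/0=\infty$ for $a>0$. Writing $r=D_t^{1/2}q$ and taking the minimum-norm $q$, we see that $x_t$ is unique and

$$b-Ax_t=D_tV^T\Sigma(t)^{-1}u,\qquad \min_x\sum_j\frac{\|r_j\|^2}{t_j}=u^T\Sigma(t)^{-1}u. \tag{3.1.1}$$

For $t>0$ and any matrix $W$ with $n$ columns, put

$$\Gamma_t=(A^TD_t^{-1}A)^{-1},\qquad E_W(t)=(\operatorname{tr}W\Gamma_tW^T)^{1/2}.$$

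The oracle solution $x_s$ satisfies $\mathbb E\|W(x_s-x^*)\|^2=E_W(s)^2$. The function $E_W$ is nondecreasing and homogeneous of degree $1/2$.

For $P\succ0$ and symmetric $H$, let $\|H\|_P=\|P^{-1/2}HP^{-1/2}\|_F$. If $P\preceq aQ$, then $\|H\|_Q\le a\|H\|_P$.

If $P^{-1}Q$ has eigenvalues $e^{\mu_i}$, let $\operatorname{dist}(P,Q)=\|\mu\|$. This is a metric on the positive definite matrices [3, Chapter 6]. Since $(e^x-1)/x$ is increasing,

$$\operatorname{dist}(P,Q)\le\log L\quad\Longrightarrow\quad L^{-1}P\preceq Q\preceq LP\quad\text{and}\quad\|Q-P\|_P\le L-1. \tag{3.1.2}$$

## 3.2 Preliminaries

**Definition 2.** For $w\ge0$ with $\sum_jw_j=d$, and with $0^0=1$, let

$$\chi(w)=\inf_{t>0}\frac{\det\Sigma(t)}{\prod_j(w_jt_j)^{w_j}}.$$

The *multiplicative envelope* is

$$J(x)=\sup_w\ \chi(w)\prod_{j=1}^k\|A_jx-b_j\|^{2w_j}.$$

The normalization $\chi$ is a version of Gurvits's capacity of a polynomial [10]. The function $J$ contains no parameter. We also define

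$$\ell(P)=\log\det P+u^TP^{-1}u,\qquad P\succ0.$$

A different choice of $V$ multiplies $J$ by a constant and adds a constant to $\ell(\Sigma(t))$. We may therefore choose $V$ as convenient.

**Theorem 3.** *Under Assumption 1, almost surely $\ell(\Sigma(t))$ attains its minimum on $\mathcal T$. The global minimizers of $J$ are exactly the vectors $x_\tau$, where $\tau$ attains this minimum.*

*Proof.* Take $V$ with orthonormal rows, so that $\sum_jG_j=I$. Since $u$ has a density, almost surely its distance from every proper subspace of the form $\mathcal V_S$ is at least some $\delta>0$.

Given $t\in\mathcal T$, let $\vartheta$ be the largest number such that $\sum_{t_j\ge\vartheta}G_j\succ0$. The smallest eigenvalue of $\Sigma(t)$ satisfies $\lambda_{\min}\ge\gamma\vartheta$, where $\gamma>0$ depends only on the system. The subspace $\mathcal V_S$ with $S=\{j:t_j>\vartheta\}$ is proper. Hence there is a unit vector $v\perp\mathcal V_S$ with $v^Tu\ge\delta$ and $v^T\Sigma(t)v\le\vartheta$. By the Cauchy–Schwarz inequality, $u^T\Sigma(t)^{-1}u\ge\delta^2/\vartheta$. Thus

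$$\ell(\Sigma(t))\ge\log\lambda_{\max}+(d-1)\log\lambda_{\min}+\gamma\delta^2/\lambda_{\min}.$$

Since every $G_j\neq0$, the sublevel sets are compact subsets of $\mathcal T$, and the minimum is attained.

Now fix $x$, let $\rho_j=\|A_jx-b_j\|^2$, and put

$$\Phi(x,t)=\log\det\Sigma(t)+\sum_j\rho_j/t_j .$$

Substitute $t_j=e^{y_j}$. By the Cauchy–Binet formula, $\det\Sigma(t)$ is a homogeneous polynomial of degree $d$ with nonnegative coefficients. Both terms of $\Phi$ are therefore finite convex functions of $y$. Fenchel's duality theorem [18, Theorem 31.1] gives

$$\inf_{t>0}\Phi(x,t)=\sup_{w\in\mathbb R^k}\Big\{\inf_y\big[\log\det\Sigma(e^y)-w\cdot y\big]+\sum_j\inf_{y_j}\big[w_jy_j+\rho_je^{-y_j}\big]\Big\}.$$

The first infimum is $-\infty$ unless $\sum_jw_j=d$. The $j$th term of the sum is $-\infty$ if $w_j<0$, is $0$ if $w_j=0$, and is $w_j+w_j\log(\rho_j/w_j)$ if $w_j>0$. Hence

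$$\inf_{t>0}\Phi(x,t)=d+\log J(x).$$

As a function of $t\in\mathcal T$, $\Phi$ is continuous with values in $(-\infty,\infty]$. By (3.1.1), $\Phi(x,t)\ge\ell(\Sigma(t))$, with equality exactly when $x=x_t$. The last infimum is therefore attained in $\mathcal T$. Minimizing $\Phi$ over $x$ and $t$ in both orders proves the theorem. ∎

The envelope selects its own exponents. Put $w_j=\tau_j\operatorname{tr}(\Sigma(\tau)^{-1}G_j)$. If $\tau>0$, differentiating $\ell(\Sigma(t))$ at $\tau$ and using (3.1.1) gives

$$\|A_jx_\tau-b_j\|^2=w_j\tau_j. \tag{3.2.1}$$

The normal equations then say that $x_\tau$ is a stationary point of the single product $\prod_j\|A_jx-b_j\|^{2w_j}$.

## 3.3 Analysis of the chosen weights

The individual levels $s_j$ need not be identifiable. We show that the matrix $\Sigma(s)$ can nevertheless always be estimated up to a bounded factor.

In this section we choose $V$ so that $\Sigma(s)=I$. Then $u=Uz$, where $U=VD_s^{1/2}$ has orthonormal rows. We use two results of Rudelson and Vershynin.

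- The orthogonal projection of $z$ onto any subspace of dimension $q$ has a density bounded by $C_1^q$ [20, Theorem 1.1].
- If $Q$ is symmetric and $\|Q\|\le c_2$, then $\mathbb E\exp(z^TQz-\operatorname{tr}Q)\le\exp(C_2\|Q\|_F^2)$. This is the Hanson–Wright inequality [19] in its exponential moment form.

The constants $C_1$, $c_2$ and $C_2$ depend only on $\kappa$.

**Lemma 4.** *For each fixed $P\succ0$,*

$$\Pr\{\ell(P)\le\ell(I)+1\}\le Ce^{-c\operatorname{dist}(P,I)}.$$

*Proof.* Let $P$ have eigenvalues $e^{\mu_i}$, and let $u_i$ be the coordinates of $u$ in an orthonormal eigenbasis. They are inner products of $z$ with orthonormal vectors. We have

$$\ell(P)-\ell(I)=\sum_i(\beta_iu_i^2+\mu_i),\qquad \beta_i=e^{-\mu_i}-1.$$

Let $M$ be a large constant, $a=M^{-2}$, and $\phi(\mu)=\min(\mu^2,|\mu|)$. Let $S_1$ be the part of the sum with $\mu_i<-M$, and let $S_2$ be the rest.

In $S_1$ we have $\beta_i\ge e^{|\mu_i|}/2$. For large $M$, the density bound gives

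$$\mathbb Ee^{-aS_1}\le\prod_{\mu_i<-M}C_1\sqrt{2\pi}\,M\,e^{-(1/2-a)|\mu_i|}\le\prod_{\mu_i<-M}e^{-\phi(\mu_i)/4}.$$

In $S_2$ we replace $\beta_i$ by $\gamma_i=\min(\beta_i,2|\mu_i|)$, which can only decrease the sum. Considering $\mu_i\ge0$ and $-M\le\mu_i<0$ separately, we find

$$|\gamma_i|\le2M,\qquad \gamma_i^2\le4M\phi(\mu_i),\qquad \gamma_i+\mu_i\ge\phi(\mu_i)/3 .$$

Thus $S_2\ge\sum\gamma_i(u_i^2-1)+\frac13\sum\phi(\mu_i)$. For large $M$, the Hanson–Wright inequality gives

$$\mathbb Ee^{-aS_2}\le\prod_{\mu_i\ge-M}e^{-(a/3-4C_2a^2M)\phi(\mu_i)}\le\prod_{\mu_i\ge-M}e^{-a\phi(\mu_i)/4}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb Ee^{-a(S_1+S_2)/2}\le\exp\Big(-\frac a8\sum_i\phi(\mu_i)\Big).$$

If $\|\mu\|\ge1$, then $\phi(\mu_i)\ge\mu_i^2/\|\mu\|$, so the sum is at least $\|\mu\|$. Markov's inequality completes the proof in this case. The case $\|\mu\|<1$ is covered by enlarging $C$. ∎

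The next lemma is deterministic. It bounds $\ell$ from below by its values at finitely many matrices, whose number does not depend on $d$.

**Lemma 5.** *For an integer $R\ge1$, let*

$$\mathcal S_R=\{\Sigma(t):t\in\mathcal T,\ R-1\le\operatorname{dist}(\Sigma(t),I)\le R\}.$$

*There is a set $\mathcal P_R$ of at most $(CkR^2)^k$ positive definite matrices, each at distance at least $R-2$ from $I$, such that for every $u$ and every $P'\in\mathcal S_R$,*

$$\ell(P')\ge\min_{P\in\mathcal P_R}\ell(P)-1 .$$

*Proof.* We first divide $\mathcal S_R$ into classes of comparable matrices. If $\Sigma(t)\in\mathcal S_R$, then $t_j\|G_j\|\le e^R$. Define $t_j'$ by letting $t_j'\|G_j\|$ be the smallest integer power of $2$ that is at least $\max(t_j\|G_j\|,e^{-R}/k)$. There are at most $(CR\sqrt k)^k$ possible vectors $t'$, and

$$\Sigma(t)\preceq\Sigma(t')\preceq2\Sigma(t)+2e^{-R}I\preceq4\Sigma(t).$$

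Fix $t'$, and put $Q=\Sigma(t')$. If $P$ and $P'$ belong to the class of $t'$, then

$$\|P'-P\|_Q\le\|P'-P\|_P\le4\|P'-P\|_Q .$$

The eigenvalues of $P^{-1}P'$ are at most $4$, so $\|P'-P\|_P\le4\operatorname{dist}(P,P')\le8R$. The class therefore has diameter at most $8R$ in the Euclidean norm $\|\cdot\|_Q$ on $\mathcal G=\operatorname{span}\{G_j\}$. This space has dimension $q\le k$.

In each class choose a maximal subset that is $1/(8\sqrt k)$-separated in this norm. By comparing volumes, we obtain at most $(CR\sqrt k)^{2k}$ centers in all. Every $P'\in\mathcal S_R$ has a center $P\in\mathcal S_R$ with

$$P'=P^{1/2}(I+\Delta)P^{1/2},\qquad \Delta\in P^{-1/2}\mathcal GP^{-1/2},\qquad \|\Delta\|_F\le\frac1{2\sqrt k}.$$

Let $H_1,\dots,H_q$ be a Frobenius-orthonormal basis of $P^{-1/2}\mathcal GP^{-1/2}$. Then $\Delta$ lies in the convex hull of the $2q$ matrices $\pm H_i/2$. With $v=P^{-1/2}u$, define the affine function

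$$f(H)=\log\det P+\operatorname{tr}H+v^T(I-H)v .$$

For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$ and $(1+x)^{-1}\ge1-x$. Hence $\ell(P')\ge f(\Delta)-1/4$. Since $f$ is affine, $f(\Delta)\ge f(H)$ for one of the vertices $H=\pm H_i/2$.

For each vertex put $P_H=P^{1/2}(I-H)^{-1}P^{1/2}$. Then

$$\ell(P_H)=\log\det P-\log\det(I-H)+v^T(I-H)v\le f(H)+1/4,$$

and $\operatorname{dist}(P_H,P)\le2\|H\|_F=1$. The matrices $P_H$, taken over all centers and all vertices, form the required set. ∎

**Theorem 6.** *Let Assumption 1 hold and let $0<\epsilon<1$. With probability at least $1-\epsilon$, every $t\in\mathcal T$ with $\ell(\Sigma(t))\le\ell(\Sigma(s))$ satisfies*

$$\operatorname{dist}(\Sigma(t),\Sigma(s))\le C\big(k\log(2k)+\log(1/\epsilon)\big).$$

*Proof.* Suppose that such a $t$ has distance greater than $R_0$. By Lemma 5, there are an integer $R>R_0$ and a matrix $P\in\mathcal P_R$ with $\ell(P)\le\ell(I)+1$. By Lemma 4, the probability of this is at most

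$$\sum_{R>R_0}(CkR^2)^k\,Ce^{-c(R-2)}\le(Ck)^{3k}e^{-cR_0/2},$$

where we used $R^{2k}\le(4k/c)^{2k}e^{cR/2}$. The stated value of $R_0$ makes this at most $\epsilon$. ∎

## 3.4 The error of the solution

**Definition 7.** For $t\in\mathcal T$, let

$$\mathcal U(t)=\{t'\ge0:\|\Sigma(t')-\Sigma(t)\|_{\Sigma(t)}\le1/2\},\qquad t_j^+=\max_{t'\in\mathcal U(t)}t_j'.$$

The set $\mathcal U(t)$ is compact and convex, and $t^+$ is positive and at least $t$. For Gaussian errors, levels in $\mathcal U(s)$ cannot be reliably distinguished from $s$ (see the proof of Theorem 15). In this sense $s_j^+$ is the largest level of block $j$ that the data cannot rule out.

**Lemma 8.** *We have $s_j^+G_j\preceq\frac32\Sigma(s)$ for every $j$. If $\operatorname{dist}(\Sigma(t),\Sigma(s))\le\log L$, then $t^+\le3Ls^+$ and $s^+\le3Lt^+$.*

*Proof.* For $t'\in\mathcal U(s)$ we have $t_j'G_j\preceq\Sigma(t')\preceq\frac32\Sigma(s)$, which proves the first claim.

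For $t'\in\mathcal U(t)$, (3.1.2) gives $\|\Sigma(t')-\Sigma(s)\|_{\Sigma(s)}\le L/2+L$. Hence $s+(t'-s)/(3L)\in\mathcal U(s)$, and so $t'\le3Ls^+$. The other inequality follows by symmetry. ∎

The weights $\tau$ depend on the errors, so we need a bound for $x_t$ that is uniform in $t$.

**Lemma 9.** *Let $g\ge s$ satisfy $\Sigma(g)\preceq2k\Sigma(s)$. For $L\ge1$ and $h>0$, let $\mathcal B$ be the set of $t\in\mathcal T$ with*

$$t\le Lg,\qquad \Sigma(t)\succeq L^{-1}\Sigma(s),\qquad |t_j-s_j|\le hg_j\quad\text{for all }j.$$

*Then*

$$\mathbb E\sup_{t\in\mathcal B}\|W(x_t-x_s)\|\le Ck^2L^3h\,E_W(g).$$

*Proof.* Again take $\Sigma(s)=I$. Write $t_j=a_jg_j$, $N=VD_g^{1/2}$ and $Y=W\Gamma_gA^TD_g^{-1/2}$. Then $\|N\|^2\le2k$ and $\|Y\|_F=E_W(g)$. Multiplying (3.1.1) by $W\Gamma_gA^TD_g^{-1}$ gives

$$W(x_g-x_t)=B(a)z,\qquad B(a)=YD_aN^T(ND_aN^T)^{-1}U .$$

On $\mathcal B$, both $D_a$ and $(ND_aN^T)^{-1}$ have norm at most $L$. The identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ therefore gives

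$$\|B(a)-B(a')\|_F\le\Lambda\|a-a'\|_\infty,\qquad \Lambda=Ck^{3/2}L^3E_W(g).$$

Every nonzero matrix $B$ satisfies $\mathbb E\exp\big(\|Bz\|^2/(C\|B\|_F^2)\big)\le2$. For one row this is the usual bound for sums of independent sub-Gaussian variables [21, Chapter 2], and the general case follows by convexity. By Jensen's inequality,

$$\mathbb E\max_{i\le p}\|B_iz\|\le C\sqrt{\log(2p)}\,\max_{i\le p}\|B_i\|_F .$$

The admissible vectors $a$ lie in a cube of side $2h$. At level $i$, divide it into $2^{ik}$ equal cubes, and choose an admissible point in each cube that contains one. At level $0$, choose the point corresponding to $t=s$. Link each chosen point to the point chosen in its parent cube. Summing along these links and using continuity, we bound the expected supremum by

$$C\Lambda h\sum_{i\ge1}2^{-i}\sqrt{ik}\le C\Lambda h\sqrt k .\qquad ∎$$

The following number measures how well the individual levels are determined:

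$$\iota=\min\Big\{\Big\|\sum_jh_js_jG_j\Big\|_{\Sigma(s)}:\ \max_j|h_j|=1\Big\}.$$

It may be zero, and it is used only in part 3 of the main theorem.

**Theorem 10.** *Let Assumption 1 hold, let $W$ be any matrix with $n$ columns, and let $0<\epsilon<1$. Put $K=(2k)^{Ck}\epsilon^{-C}$, where $C$ depends only on $\kappa$. With probability at least $1-\epsilon$, every global minimizer $x_\tau$ of $J$, with $\tau$ as in Theorem 3, has the following properties.*

1. $\|W(x_\tau-x^*)\|\le K\,E_W(s^+)$.
2. $K^{-1}E_W(s^+)\le E_W(\tau^+)\le K\,E_W(s^+)$.
3. *If $\iota\ge1$, then* $\|W(x_\tau-x_s)\|\le K\iota^{-1}E_W(s)$.

*Proof.* By Theorem 6, outside an event of probability $\epsilon/4$, every $\tau$ satisfies $\operatorname{dist}(\Sigma(\tau),\Sigma(s))\le\log L$, where $L=(2k)^{Ck}\epsilon^{-C}$. Lemma 8 then gives part 2.

It also gives $\tau\le3Ls^+$ and $\Sigma(s^+)\preceq2k\Sigma(s)$. We apply Lemma 9 with $g=s^+$ and with $3L$ in place of both $L$ and $h$. By Markov's inequality, outside a further event of probability $\epsilon/4$,

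$$\|W(x_\tau-x_s)\|\le Ck^2L^4\epsilon^{-1}E_W(s^+).$$

Also $\|W(x_s-x^*)\|\le2\epsilon^{-1/2}E_W(s)$ outside an event of probability $\epsilon/4$. Since $s\le s^+$, this proves part 1.

By (3.1.2), $|\tau_j-s_j|\le Ls_j/\iota$. If $\iota\ge1$, we apply Lemma 9 with $g=s$, with $2L$ in place of $L$, and with $h=L/\iota$. One more use of Markov's inequality proves part 3. ∎

By parts 1 and 2, the number $K^2E_W(\tau^+)$ is an error bound that can be computed from the data. Part 3 applies to any sequence of problems with $k$ and $\kappa$ fixed and $\iota\to\infty$. Along such a sequence, the distance to the oracle solution becomes negligible, in probability, compared with the oracle's root mean square error.

## 3.5 Special cases

Define

$$\theta_j=\big\|\Sigma(s)^{-1/2}V_j\big\|\sqrt{s_j}\in(0,1].$$

The matrix $\Sigma(s)^{-1/2}VD_s^{1/2}$ has orthonormal rows and null space $\operatorname{col}(D_s^{-1/2}A)$. Hence $\theta_j$ is the largest distance from this column space of a unit vector supported in block $j$. In particular, $\theta_j=1$ if $\operatorname{col}(A_j)\ne\mathbb R^{m_j}$. The noise condition of [8, 9] asks the error itself to make a definite angle with the range. Here only one direction in each block has to do so.

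Let $E_W^{(j)}(s)\in[0,\infty]$ be the oracle error when block $j$ is deleted, that is, the limit of $E_W(s)$ as $s_j\to\infty$.

**Corollary 11.** *The quantity $E_W(s^+)$ in Theorem 10 satisfies*

$$E_W(s^+)^2\le\frac32\cdot\frac{E_W(s)^2}{\min_j\theta_j^2}\qquad\text{and}\qquad E_W(s^+)^2\le\frac32\sum_{j=1}^kE_W^{(j)}(s)^2 .$$

*Proof.* Lemma 8 gives $s_j^+\le\frac32s_j/\theta_j^2$, which proves the first inequality.

For the second, rescale the blocks and change coordinates so that all $s_j=1$, $A^TA=I$ and $VV^T=I$. Then $AA^T+V^TV=I$, so $A_jA_j^T\succeq(1-\theta_j^2)I$. Every nonzero eigenvalue $\mu_i$ of $M_j=A_j^TA_j$ therefore lies in $[1-\theta_j^2,1]$. With orthonormal eigenvectors $v_i$ of $M_j$,

$$E_W^{(j)}(s)^2=\sum_i\frac{\|Wv_i\|^2}{1-\mu_i}\ge\theta_j^{-2}\operatorname{tr}WM_jW^T .$$

The estimate $A^Tb$ is unbiased. The Gauss–Markov theorem at the levels $s^+$ thus gives

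$$\Gamma_{s^+}\preceq A^TD_{s^+}A\preceq\frac32\sum_j\theta_j^{-2}M_j .$$

Combining the last two displays proves the claim. ∎

**Corollary 12.** *Let $k=2$, $A_2=I$ and $b_2=0$, and let Assumption 1 hold, so that $x^*=-e_2$ is random. If*

$$\lambda_{\min}(A_1A_1^T)\le s_1/s_2\le\|A_1\|^2,$$

*then $\|W(x_\tau-x^*)\|\le\sqrt3\,K\,E_W(s)$ with probability at least $1-\epsilon$.*

*Proof.* Take $V=(I,-A_1)$. Then $\Sigma(s)=s_1I+s_2A_1A_1^T$, and the hypothesis gives $\theta_1^2,\theta_2^2\ge1/2$. Now apply Theorem 10 and Corollary 11. ∎

The hypothesis only asks that the oracle's Tikhonov parameter lie within the spectral range of $A_1A_1^T$. Square nonsingular matrices are included.

In this case, if $\tau>0$ and $\sigma_i$ are the singular values of $A_1$, equation (3.2.1) for $\alpha=\tau_1/\tau_2$ becomes

$$\alpha=\frac{w_2}{m_1-w_2}\cdot\frac{\|A_1x-b_1\|^2}{\|x\|^2},\qquad w_2=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\alpha}.$$

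If $A_1$ has rank $n$, the first factor tends to $n/(m_1-n)$ as $\alpha\to0$. The classical rule (1.2.1) is therefore the limiting form for $m_1=2n$, which is the discretization that worked in [9, Section 3.5.1].

A fixed solution can be treated when a bound for its norm is known.

**Corollary 13.** *Let $A_k=I$, let part 1 of Assumption 1 hold, and let the errors $e_j\sim N(0,s_jI)$, $j<k$, be independent. Let $x^*$ be fixed, with $\|x^*\|\le\rho$. Set $b_k=\rho\zeta$, where $\zeta$ is an independently simulated standard Gaussian vector. Then Theorem 10 holds with $s_k=\rho^2$ and a larger absolute constant $C$.*

*Proof.* Here $e_k=\rho(\zeta-x^*/\rho)$. The density of $e$ with respect to the centered Gaussian law has second moment $\exp(\|x^*\|^2/\rho^2)\le3$. By the Cauchy–Schwarz inequality, an exceptional event of centered probability $\epsilon^2/3$ has probability at most $\epsilon$. ∎

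If $W$ is a single row, the Gauss–Markov theorem shows that

$$E_W(s)^2=\min_a\Big\{\sum_{j<k}s_j\|a_j\|^2+\rho^2\Big\|W^T-\sum_{j<k}A_j^Ta_j\Big\|^2\Big\}.$$

This is the minimax mean square error over the ball $\|x^*\|\le\rho$ among linear estimates that use the noise levels.

# Chapter 4. Limits of purely a posteriori methods

In this chapter the errors are Gaussian, $x^*$ is an arbitrary fixed vector, and part 1 of Assumption 1 holds. A *method* is any Borel function $\tilde x(b)$, which may depend on the matrices.

The results also apply to the penalty $\|x\|^2$ with a Gaussian solution. Indeed, if $A_k=I$, subtracting $Ab_k$ from $b$ produces data of that form, with solution $-e_k$.

## 4.1 Error estimates

We write KL for the Kullback–Leibler divergence.

**Lemma 14.** *Let $Q_{t,\lambda}$ be the law of $b$ when the levels are $t>0$ and $x^*\sim N(0,\lambda I)$ is independent of $e$. Then*

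$$\lim_{\lambda\to\infty}\mathrm{KL}(Q_{t,\lambda}\,\|\,Q_{s,\lambda})=\frac12\sum_i\big(\nu_i-\log(1+\nu_i)\big),$$

*where $\nu_i$ are the eigenvalues of $\Sigma(s)^{-1}(\Sigma(t)-\Sigma(s))$.*

*Proof.* For finite $\lambda$, the same formula holds with the eigenvalues of $(\lambda AA^T+D_s)^{-1}(D_t-D_s)$. By the Woodbury identity,

$$(\lambda AA^T+D_s)^{-1}\to D_s^{-1}-D_s^{-1}A\Gamma_sA^TD_s^{-1}=V^T\Sigma(s)^{-1}V .$$

The nonzero eigenvalues of $V^T\Sigma(s)^{-1}V(D_t-D_s)$ are the nonzero $\nu_i$. ∎

The next theorem shows that the error bound of Theorem 10 has the best possible order for every system and all levels.

**Theorem 15.** *Let $W\neq0$. Suppose that a method $\tilde x$ and a Borel function $\eta(b)$ satisfy*

$$\Pr\{\|W(\tilde x-x^*)\|\le\eta(b)\}\ge0.9$$

*for all $x^*$ and all levels. Then for every $s$ there is an $x^*$ with*

$$\Pr\Big\{\eta(b)\ge\frac{E_W(s^+)}{40\sqrt k}\Big\}\ge\frac12 .$$

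*Proof.* For each $j$, choose a point of $\mathcal U(s)$ whose $j$th entry is $s_j^+$. Their average $t$ belongs to $\mathcal U(s)$ and satisfies $t\ge s^+/k$. The limit in Lemma 14 is at most $\frac12\sum_i\nu_i^2\le1/8$. By Pinsker's inequality, the total variation distance between $Q_{t,\lambda}$ and $Q_{s,\lambda}$ is at most $1/4+o(1)$.

If $\xi$ is a Gaussian vector with any mean and with covariance eigenvalues $\lambda_i$ of sum $v^2$, then

$$\mathbb Ee^{-\|\xi\|^2/(2h^2)}\le\prod_i(1+\lambda_i/h^2)^{-1/2}\le h/v .$$

Hence $\Pr\{\|\xi\|\le v/20\}\le\sqrt e/20<0.09$.

Under the levels $t$, the conditional law of $W(\tilde x-x^*)$ given $b$ is Gaussian. Its total variance $v_\lambda^2$ does not depend on $b$ and tends to $E_W(t)^2$. It follows that $Q_{t,\lambda}\{\eta\le v_\lambda/20\}\le0.19$.

For large $\lambda$ we therefore have $Q_{s,\lambda}\{\eta\le v_\lambda/20\}<1/2$ and $v_\lambda\ge E_W(s^+)/(2\sqrt k)$. Since $Q_{s,\lambda}$ is an average over $x^*$, some $x^*$ has the stated property. ∎

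## 4.2 Counter-example

The factor $(2k)^{Ck}$ in Theorem 10 cannot be replaced by a subexponential one, whatever method is used.

**Theorem 16.** *For every sufficiently large odd $k$, there is a system of $k$ scalar blocks with the following property. For every method there are $x^*$ and $s$ such that*

$$\Pr\{\|\tilde x-x^*\|>2^{k/5}E_I(s^+)\}>1/3 .$$

*Proof.* Let $k=2n+1$ and $\eta=2^{-n/2}$. We measure each unknown twice and their sum once:

$$b_i^\pm=x_i^*+e_i^\pm,\qquad b_0=\sum_ix_i^*+e_0 .$$

The error $e_0$ has variance $\eta^2$. For each $i$, one of $e_i^\pm$ has variance $1$ and the other has variance $\eta^2$. Let $\xi_i=\pm1$ be the sign of the inaccurate one.

If an accurate measurement is deleted, it can be replaced by using the sum. Hence $E_I^{(j)}(s)^2\le2n\eta^2$ for all $j$, and Corollary 11 gives $E_I(s^+)\le2k\eta$. It suffices to show that every method errs by at least $0.1$ with probability greater than $1/3$, for some $x^*$ and some signs.

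Take the signs independent and uniform, and take $x^*\sim N(0,\lambda I)$. Put $\bar b_i=(b_i^++b_i^-)/2$ and $q_i=(b_i^+-b_i^-)/2$. Gaussian conditioning gives

$$x_i^*=\bar b_i-\beta\xi_iq_i-\zeta_i,\qquad \beta=\frac{1-\eta^2}{1+\eta^2}.$$

Here the $\xi_i$, $q_i$, $\zeta_i$ and $e_0$ are independent, and $q_i\sim N(0,v)$ with $v=(1+\eta^2)/4$. As $\lambda\to\infty$, the vector $\bar b$ becomes independent of these variables in total variation, so we may treat it as independent.

We reveal $\zeta$ to the method. Given $\bar b$, $q$ and $\zeta$, the remaining datum $b_0$ is equivalent to

$$\beta\xi_1q_1+S,\qquad S=\beta\sum_{i\ge2}\xi_iq_i-e_0 .$$

We now use the usual second moment argument for random subset sums. Let $f_q$ be the conditional density of $S$ given $q$. Its mean $f$ is the centered normal density with variance $\omega^2=(n-1)\beta^2v+\eta^2$. By comparing two conditionally independent copies of $S$, we obtain

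$$\mathbb E\int f_q^2=\mathbb E\big[2\pi(4H\beta^2v+2\eta^2)\big]^{-1/2},$$

where $H$ is binomial with parameters $n-1$ and $1/2$.

The case $H=0$ contributes $O(2^{-n/2})$. For $H\ge1$ the integrand is bounded, and $|H-n/2|\le n^{0.9}$ except with probability $O(n^{-0.8})$. Hence

$$\mathbb E\int f_q^2=(1+o(1))(4\pi\omega^2)^{-1/2}=(1+o(1))\int f^2,$$

and so $\mathbb E\int(f_q-f)^2=o(1/\omega)$. For every $T>0$,

$$\int|f_q-f|=2\int(f-f_q)_+\le2\int_{|y|>T\omega}f+2\sqrt{2T\omega}\,\|f_q-f\|_{L^2}.$$

Thus $\mathbb E\int|f_q-f|\to0$. Since $\omega\to\infty$, shifting $f$ by $\pm\beta q_1$ also changes it by $o(1)$ in expected $L^1$ norm.

Up to $o(1)$ in total variation, the information given to the method is therefore independent of $\xi_1$. In the independent case the method misses $x_1^*$ by at least $\beta|q_1|$ with conditional probability at least $1/2$. Finally, $\Pr\{\beta|q_1|\ge0.1\}$ tends to a limit greater than $0.8$. The error is thus at least $0.1$ with probability greater than $1/3$ on average, and hence for some $x^*$ and some signs. ∎

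## 4.3 Matching the oracle at all levels

For a set $S$ of blocks, let

$$Z(S)=\{y\in N(A^T):y_j=0\text{ for }j\notin S\}.$$

This is the space of linear relations among the equations in $S$.

**Theorem 17.** *For a given system, the following are equivalent.*

1. *For every $\epsilon>0$ there are a method and a constant $K'$, which may depend on the system, such that for all $x^*$, $s$ and $W$,*
$$\Pr\{\|W(\tilde x-x^*)\|\le K'E_W(s)\}\ge1-\epsilon .$$
2. *Whenever $Z(S)=Z(S')$, we also have $Z(S\cup S')=Z(S)$.*

*In this case we may take $\tilde x=x_t$, where $t$ is obtained from $\tau$ by setting some entries to zero.*

*Proof.* Take $V$ with orthonormal rows. Since $Z(S^c)=V^T\mathcal V_S^\perp$, condition 2 is equivalent to

$$\mathcal V_S=\mathcal V_{S'}\quad\Longrightarrow\quad\mathcal V_{S\cap S'}=\mathcal V_S . \tag{4.3.1}$$

*Condition 2 implies condition 1.* There are finitely many sets $S$, so we can fix $\gamma\in(0,1]$ with two properties:

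- If $\mathcal V_{\{j\}}\subset\mathcal V_S$, then $\gamma G_j\preceq\sum_{i\in S}G_i$.
- Otherwise, some unit vector $v\perp\mathcal V_S$ has $v^TG_jv\ge\gamma$.

Testing with such a vector and using $\sum_iG_i=I$, we see that for $a>0$,

$$aG_j\preceq\Sigma(t)\quad\Longrightarrow\quad\mathcal V_{\{j\}}\subset\mathcal V_{\{i:\,t_i\ge\gamma a\}}. \tag{4.3.2}$$

Start with $t=\tau$, taking the lexicographically first minimizer. Choose $L$ by Theorem 6 so that, with probability at least $1-\epsilon/2$,

$$L^{-1}\Sigma(s)\preceq\Sigma(t)\preceq L\Sigma(s). \tag{4.3.3}$$

Put $S_j=\{i\ne j:t_i\ge\gamma^2t_j/L^2\}$. If some $j$ with $t_j>0$ has $\mathcal V_{\{j\}}\subset\mathcal V_{S_j}$, set the first such $t_j$ to zero and replace $L$ by $2L^3/\gamma^3$. This preserves (4.3.3), because before the change

$$t_jG_j\preceq\gamma^{-3}L^2\sum_{i\ne j}t_iG_i .$$

Repeat this step with the updated sets $S_j$. The procedure stops after at most $k$ steps, so $L$ stays below a deterministic bound.

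We claim that the final $t$ satisfies $t\le Ls/\gamma$. Suppose instead that $s_j<\gamma t_j/L$, and let $S=\{i:s_i\ge\gamma t_j/L\}$. Then $j\notin S$.

Since $(t_j/L)G_j\preceq\Sigma(s)$, (4.3.2) gives $\mathcal V_{\{j\}}\subset\mathcal V_S$. For $i\in S$ we have $(\gamma t_j/L^2)G_i\preceq\Sigma(t)$, so (4.3.2) gives $\mathcal V_{\{i\}}\subset\mathcal V_{S_j\cup\{j\}}$. Therefore

$$\mathcal V_{S_j\cup S}=\mathcal V_{S_j\cup\{j\}} .$$

The two index sets intersect in $S_j$. By (4.3.1), $\mathcal V_{\{j\}}\subset\mathcal V_{S_j}$, so the procedure would not have stopped. This proves the claim. Condition 1 now follows from Lemma 9 with $g=s$ and Markov's inequality, as in Theorem 10.

*Condition 1 implies condition 2.* Suppose that $\mathcal V_S=\mathcal V_{S'}\ne\mathcal V_{S\cap S'}$. For $0<\eta<1$, let $s_j=1$ on $S$ and $s_j=\eta^2$ elsewhere. Define $s'$ in the same way from $S'$. Then

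$$\Sigma(s)=(1-\eta^2)\sum_{j\in S}G_j+\eta^2I,$$

and similarly for $s'$. The two sums have the same range, so $\Sigma(s)$ and $\Sigma(s')$ are comparable uniformly in $\eta$.

By Lemma 14, for each $\eta$ and all sufficiently large $\lambda$, the divergence between $Q_{s',\lambda}$ and $Q_{s,\lambda}$ is below a bound that does not depend on $\eta$. The total variation distance of two laws is at most $1-\frac12e^{-\mathrm{KL}}$. Here it is therefore at most $1-p$, where $p>0$ depends only on the system.

Take a method as in condition 1 with $\epsilon<p/5$, and let $r=b-A\tilde x$. Let $W$ consist of the blocks outside $S$. Since $A\Gamma_sA^T\preceq D_s$, we have $E_W(s)\le\eta\sqrt m$. For small $\eta$, the event

$$\Omega=\{\|r_{S^c}\|\le\sqrt\eta\}$$

thus has probability at least $1-2\epsilon$ under $s$, for every $x^*$. The corresponding event $\Omega'$ has probability at least $1-2\epsilon$ under $s'$.

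On $\Omega\cap\Omega'$, the vector $u=Vr$ lies within $2\sqrt\eta$ of $\mathcal V_{S\cap S'}$. Choose a unit vector $v\in\mathcal V_S$ orthogonal to $\mathcal V_{S\cap S'}$. Under $s$, the variable $v^Tu$ is normal, with variance bounded below independently of $\eta$. Hence $\Omega\cap\Omega'$ has probability at most $\epsilon$ under $s$ when $\eta$ is small.

It follows that $\Omega'$ has probability at most $3\epsilon$ under $s$ and at least $1-2\epsilon$ under $s'$. The total variation distance is then at least $1-5\epsilon>1-p$, a contradiction. ∎

Condition (4.3.1) says that each $\mathcal V_S$ has a unique minimal generating set of blocks. This property characterizes the convex geometries of Edelman and Jamison [7].

Suppose that $A_k=I$. If every other block has $\operatorname{col}(A_j)\ne\mathbb R^{m_j}$, then $Z(S)$ determines which of these blocks belong to $S$. Two sets with the same $Z$ are then nested, and condition 2 holds. If some other block has $\operatorname{col}(A_j)=\mathbb R^{m_j}$, then

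$$Z(\{j\})=Z(\{k\})=\{0\}\ne Z(\{j,k\}),$$

and condition 2 fails.

Thus, with the penalty $\|x\|^2$, the oracle can be matched at all levels if and only if every data set satisfies Gorgin's condition. For one data set that violates it, Corollary 12 shows that the obstruction disappears once the oracle's parameter is restricted to the spectral range.

# Chapter 5. Conclusions

## 5.1 Summary

The multiplicative envelope has no parameter, and it selects its exponents from the data. Under Assumption 1, its global minimizers attain the oracle's accuracy at the levels $s^+$, up to a factor that is independent of the matrices and the variances. For Gaussian errors, no method can certify a better order of accuracy, and the growth of the factor with $k$ is optimal apart from a logarithm in the exponent.

## 5.2 Future work

Our results concern linear, finite-dimensional systems, although the constant in Theorem 10 is the same for every discretization. A penalty requires either a random solution or, as in Corollary 13, a known norm bound. We have not treated a fixed solution of unknown norm with a penalty, or nonlinear operators.

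We have not optimized the constants, and we make no claim about the cost of finding a global minimizer. It is also open whether $(2k)^{Ck}$ can be reduced to $C^k$.

# Bibliography

[1] A. Y. Aravkin and T. van Leeuwen. Estimating nuisance parameters in inverse problems. *Inverse Problems*, 28, 2012.

[2] A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.*, 24:181–182, 1984.

[3] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[4] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237, 1983.

[5] F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi. Learning entangled single-sample Gaussians. *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2014.

[6] L. H. Dicker and M. A. Erdogdu. Flexible results for quadratic forms with applications to variance components estimation. *Ann. Statist.*, 45, 2017.

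[7] P. H. Edelman and R. E. Jamison. The theory of convex geometries. *Geom. Dedicata*, 19:247–270, 1985.

[8] M. S. Gockenbach and E. Gorgin. On the convergence of a heuristic parameter choice rule for Tikhonov regularization. *SIAM J. Sci. Comput.*, 40, 2018.

[9] E. Gorgin. *An Analysis of Multiplicative Regularization*. PhD dissertation, Michigan Technological University, 2015.

[10] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 15, 2008.

[11] M. Holler, R. Huber, and F. Knoll. Coupled regularization with multiple data discrepancies. arXiv:1711.11512.

[12] K. Ito, B. Jin, and T. Takeuchi. Multi-parameter Tikhonov regularization. arXiv:1102.1173.

[13] T. Jahn. Noise level free regularisation of general linear inverse problems under unconstrained white noise. arXiv:2207.05997.

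[14] J. Jiang. REML estimation: asymptotic behavior and related topics. *Ann. Statist.*, 24:255–286, 1996.

[15] T. Kariya and H. Kurata. *Generalized Least Squares*. Wiley, 2004.

[16] H. D. Patterson and R. Thompson. Recovery of inter-block information when block sizes are unequal. *Biometrika*, 58:545–554, 1971.

[17] T. Regińska. A regularization parameter in discrete ill-posed problems. *SIAM J. Sci. Comput.*, 17:740–749, 1996.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[19] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[20] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] P. M. van den Berg, A. L. van Broekhoven, and A. Abubakar. Extended contrast source inversion. *Inverse Problems*, 15:1325–1344, 1999.

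[23] G. Wahba. A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.*, 13:1378–1402, 1985.
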